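\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tz}{\tilde\zeta}

\title{Efficiently Learning One Hidden Layer ReLU Classifiers\\ From Hard Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed classifier often reveals only the label it assigns to an input. We show that this single bit suffices to learn one hidden layer ReLU classifiers in polynomial time. Given query access to $\one[F(x)>0]$, our algorithm outputs a classifier that agrees with it on all but an $\epsilon$ fraction of the Gaussian measure. The weights of both layers are arbitrary. The network may be overparameterized, its neurons may cancel, they need not meet the decision boundary, and the margin may be exponentially small. The only assumption is that the biases satisfy no near-exact integer relation. Almost every bias vector has this property, and a random perturbation of size $\rho$ supplies it at a cost polynomial in $\log(1/\rho)$. The algorithm does not try to recover the neurons. It uses lattice reduction to read activation patterns off the decision boundary in an unknown basis, and then learns to predict them exactly without ever finding that basis.
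\end{abstract}

\section{Introduction}

Consider a one hidden layer network
\begin{equation}\label{eq:net}
F(x)=b_0+\sum_{i=1}^k a_i\,\sigma(\ip{w_i,x}+b_i),\qquad x\in\R^d,\quad \sigma(y)=\max(y,0).
\end{equation}
Chen, Klivans and Meka \cite{CKM21} proved that every such network can be learned in polynomial time under the Gaussian measure if the learner may query the real number $F(x)$. Their algorithm takes finite differences of these values. An obvious safeguard against it is to withhold the value and publish only the \emph{hard label} $f(x)=\one[F(x)>0]$.

Whether networks can be learned from hard-label queries is an old question. Baum \cite{Bau91} studied it in 1991 and handled threshold networks with up to four hidden units. Intersections of halfspaces are treated in \cite{KP98}. General results on geometric concepts under the Gaussian, with or without queries, need time exponential in a power of $k/\epsilon$ \cite{KOS08,DKK24}. The question has recently become central in the cryptanalysis of neural networks \cite{CDG24,CCH25,IMT25,IMT26,TCS26}. The attacks developed there work well on many trained networks, but they assume that the neurons can be observed on the decision boundary. To our knowledge, no polynomial-time guarantee was known for one hidden layer with general weights. We prove one.

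\begin{theorem}\label{thm:main}
In \eqref{eq:net}, let the $a_i$ and the entries of the $w_i$ be arbitrary rationals of at most $B$ bits. Let each of $b_0,\dots,b_k$ be an arbitrary rational of at most $B$ bits plus independent uniform noise from $[-\rho,\rho]$, where $0<\rho\le1$. There is a randomized algorithm which, given $d,k,B,\rho,\epsilon,\delta$ and query access to $f=\one[F>0]$, outputs with probability at least $1-\delta$ a circuit $f'$ with
\[
\Pr_{x\sim\mathcal N(0,\mathrm{Id})}[f'(x)\ne f(x)]\le\epsilon .
\]
Its running time and query complexity are polynomial in $d$, $k$, $B$, $1/\epsilon$, $\log(1/\rho)$ and $\log(1/\delta)$.
\end{theorem}

The weights are not perturbed, and they enter the running time only through their bit length. The noise on the biases may be exponentially smaller than every other quantity in the network, so it creates no useful margin or separation. It serves only to ensure a deterministic arithmetic condition (Definition~\ref{def:dioph}), which holds for Lebesgue-almost every bias vector. In that form the result is Theorem~\ref{thm:det}.

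\subsection{Our Approach}

Write $x=(t,z)$ with $t\in\R$. For fixed $z$, the label flips at the zeros of $F(\cdot,z)$, so it is enough to predict these zeros from $z$. Each zero lies on a flat piece of the decision boundary, which is determined by the \emph{pattern} $p$ of neurons that are active there. With queries we can measure any one piece to high precision. But there may be exponentially many pieces, and the hypothesis must predict pieces that were never measured. We proceed in four steps.

\begin{enumerate}
\item \emph{Sorting the zeros.} A zero may be exponentially close to a neuron's hyperplane, and a measured piece gives the local affine form of $F$ only up to scale. Section~\ref{sec:boundary} sorts most zeros into polynomially many groups. Within a group the scale is fixed, and each bit of $p$ is almost always equal to a halfspace in $z$.

\item \emph{Reading patterns in an unknown basis.} The constant term of the local affine form is a signed subset sum of the biases. Lattice reduction finds the integer relations among such sums, and these are exactly the relations among the patterns. We obtain a vector $u(z)$ with $p=Mu(z)$ for an unknown matrix $M$. Computing $u(z)$ still takes queries.

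\item \emph{Rounding in that basis.} An agnostic learner for halfspaces gives a query-free estimate of $u(z)$ with inverse-polynomial error. We need $u(z)$ exactly, and $M$ may be exponentially ill-conditioned. If we knew $M$, we could push $Mu$ towards $\{0,1\}^{k+1}$ by applying $3y^2-2y^3$ to each coordinate. Instead we fit a cubic map by least squares. Least squares commutes with linear maps of the target, so the fitted map does as well as the one we cannot write down. Iterating it recovers $u(z)$ exactly.

\item \emph{Discarding false zeros.} A predicted zero may be spurious, because of a neuron that was never seen to switch. In that case some predicted bit differs from the true one. The number of such differences is a small integer, so true and false predictions are separated with a polynomial margin, even if $F$ has none.
\end{enumerate}

\subsection{Comparison to Previous Approaches}

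The closest work is the attack of Carlini, Ch\'avez-Saab, Hambitzer, Rodr\'iguez-Henr\'iquez and Shamir \cite{CCH25}, which improves on the exponential-time attack of \cite{CDG24}. It walks along the boundary until the boundary bends, and it identifies a neuron from two bends that the neuron causes. We borrow both ideas in Section~\ref{sec:boundary}, where they serve only to fix the scale. That attack has a different aim from ours, namely the parameters of deep multiclass networks, and its authors note that it can fail on adversarial networks. Ito, Miura and Todo \cite{IMT25} observe that the required bends can be exponentially hard to find. Already with one hidden layer they need not exist.

\begin{example}
Let $F(x)=1+\sigma(x_2)-\sigma(x_1)-\sigma(-x_1)$. Then $F\ge1$ on the hyperplane $x_1=0$, so the last two neurons never bend the boundary. Without them the classifier would be constant. A small perturbation of the biases changes neither fact.
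\end{example}

A second natural approach is to boost a weak learner. Its cost is polynomial in the ratio between the weights and typical values of $|F|$, and this ratio can be exponential.

\begin{example}
Let $F=2^{B}G+H$, where $G$ and $H$ are networks and the neurons of $G$ cancel on a set of constant measure. On that set the label is decided by $H$, which is exponentially smaller than the weights of $F$. The construction can be nested, and it survives a perturbation of the biases that is small compared with $H$.
\end{example}

Several of our tools have precedents. Daniely and Granot \cite{DG23} use exponentially small perturbations of all parameters for extraction from real-valued queries. Step~2 is the first half of the Nguyen--Stern attack on hidden subset sums \cite{NS99}; see \cite{SZB21} for lattice reduction applied to a single neuron. The second half of that attack recovers the $0/1$ basis, and Coron and Gini \cite{CG20} do this for random patterns using quadratic equations. Our patterns are not random and need not determine the basis, which is why we need Step~3. The polynomial $3y^2-2y^3$ is McWeeny's purification map \cite{McW60}. Our weak learner adapts a sweep from matrix product state tomography \cite{CPF10,BBK24}, in the spirit of Goldreich and Levin \cite{GL89}. Liu \cite{Liu25} uses a different Fourier search for sums of ridge functions.

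\paragraph{Limitations and Societal Impact}
We do not know whether the assumption on the biases can be removed. The theorem concerns two classes and Gaussian inputs, and the hypothesis is not itself a one hidden layer network. The polynomial has large degree, and the queries need polynomially many bits of precision. The algorithm is therefore not a practical attack. It does show that hiding the scores of a generic shallow classifier gives no superpolynomial protection. For worst-case networks of larger constant depth, learning is cryptographically hard even from real-valued queries \cite{CGKM22}.

\section{Preliminaries}

\paragraph{Notation}
For an affine function $\phi$, we write $\|\phi\|$ for the Euclidean norm of its coefficient vector, including the constant term. A \emph{halfspace} is a function $\one[\phi>0]$ with $\phi$ affine, so the constant $1$ is a halfspace. Unmarked probabilities and expectations are over a standard Gaussian. We suppress the routine rounding of Gaussian samples, rotations and eigenvectors to polynomially many bits. The steps that are sensitive to precision are treated explicitly.

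\begin{fact}[\cite{LLL82}]\label{fact:lll}
Given a basis of an integer lattice of rank $r$, one can find in polynomial time a nonzero lattice vector at most $2^{r/2}$ times as long as the shortest one.
\end{fact}

\subsection{The Assumption on the Biases}

\begin{definition}\label{def:dioph}
A vector $b\in[-2^B,2^B]^{k+1}$ is \emph{$B$-Diophantine} if $|\ip{\n,b}|\ge 2^{-B}\|\n\|_\infty^{-(k+2)}$ for all nonzero $\n\in\Z^{k+1}$.
\end{definition}

\begin{theorem}\label{thm:det}
Let $F(x)=b_0+\sum_{i=1}^k s_i\sigma(\ip{w_i,x}+b_i)$, where $s_i\in\{\pm1\}$, the $w_i$ are nonzero integer vectors with entries of magnitude at most $2^B$, and $b$ is $B$-Diophantine. Given upper bounds on $k$ and $B$, one can learn $f=\one[F>0]$ from queries to Gaussian error $\epsilon$, with probability $1-\delta$, in time $\poly(d,k,B,1/\epsilon,\log(1/\delta))$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:det}]
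Absorb constant neurons into $b_0$, move each $|a_i|$ inside its ReLU, and multiply $F$ by a common denominator of the weights. This does not change $f$. The new parameters are at most $2^{\poly(d,k,B)}$, and the new biases are independent with densities at most $\Lambda=2^{B}/\rho$. At most $2(k+1)(3H)^k$ integer vectors have $\|\n\|_\infty=H$. Each satisfies $|\ip{\n,b}|<\eta H^{-(k+2)}$ with probability at most $2\Lambda\eta H^{-(k+2)}$. The sum over all $\n\neq0$ is at most $7(k+1)3^k\Lambda\eta$. So with probability $1-\delta/2$ the biases are $B'$-Diophantine for $B'=\poly(d,k,B)+\log_2(1/\rho\delta)$.
\end{proof}

The rest of the paper proves Theorem~\ref{thm:det}. We may assume $k\ge1$, and $d\ge2$ after adding a dummy coordinate. Fix an even integer $N\ge C((d+k+B)^2+1/\epsilon)$, with $C$ a large absolute constant. It suffices to reach error $O(1/N)$ with probability $0.9$ in time $\poly(N)$, since we can repeat $O(\log(1/\delta))$ times and test the results. We use the parameters
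\[
Q=2^{9N},\quad \kappa=Q^{-10},\quad P=N^4,\quad L=N^{20},\quad \nu=N^{-12},\quad D=2^{N/2}\ge(k+2)!.
\]

\subsection{Patterns, Kinks, and Facets}

Let $c_i(x)=\ip{w_i,x}+b_i$ for $i\ge1$, and let $c_0=b_0$ and $s_0=1$. A \emph{pattern} is a vector $p\in\{0,1\}^{k+1}$ with $p_0=1$, and its affine form is $\ell_p=\sum_{i=0}^k s_ip_ic_i$. The pattern \emph{at} $x$ has $p_i=\one[c_i(x)>0]$ for $i\ge1$, and for this pattern $F(x)=\ell_p(x)$.

Let $\mathcal V$ be the family consisting of $c_1,\dots,c_k$ and all nonconstant $\ell_p$. It has at most $2^{k+1}$ members. The \emph{code} of a member is its vector of coefficients in terms of $c_0,\dots,c_k$. Two distinct members have linearly independent codes, and a member with code $\n$ has constant term $\ip{\n,b}$. By Definition~\ref{def:dioph}, a constant $\ell_p$ is nonzero.

The algorithm first applies a uniformly random rotation to $\R^d$. In the new coordinates we write $x=(t,z)\in\R\times\R^{d-1}$.

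\begin{lemma}\label{lem:sep}
With probability at least $0.99$ over the rotation, the following hold.
\begin{enumerate}
\item[(a)] Every member of $\mathcal V$ equals $m\,(t-\zeta(z))$ with $1/Q\le|m|\le Q$ and $\zeta$ affine, $\|\zeta\|\le Q$. We call $\zeta$ its \emph{root}.
\item[(b)] Let $\zeta,\zeta'$ be the roots of distinct members. If the members have parallel gradients, then $\zeta-\zeta'$ is a constant of magnitude at least $1/Q$. Otherwise $|\partial_{z_1}(\zeta-\zeta')|\ge1/Q$.
\item[(c)] Let $\zeta,\zeta',\zeta''$ be the roots of members with linearly independent codes, the first two of which have nonparallel gradients. Then $\zeta''$ is at distance at least $1/Q$ from the line through $\zeta$ and $\zeta'$ in the space of affine functions.
\end{enumerate}
\end{lemma}

\begin{proof}
Before the rotation, gradients are integer vectors with entries at most $k2^B$. Hence independent gradients span volume at least $1$. Two or three dependent gradients satisfy an integer relation with coefficients at most $2(k2^B)^2\le2^{N/2}$. If the codes are independent, the same combination of the members is a constant of magnitude at least $2^{-N/2}$, by Definition~\ref{def:dioph}. All members have norm at most $2^N$.

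The first coordinate of a random unit vector has magnitude below $\eta$ with probability $O(\eta\sqrt d)$. Applying this twice, the minor of a random orthonormal pair in the first two coordinates has magnitude below $\eta^2$ with probability $O(\eta\sqrt d)$. Take $\eta=2^{-N/2}$ and a union bound. Then all slopes $m$, and all $(t,z_1)$-minors of nonparallel gradients, have magnitude at least $2^{-N}$. This gives (a), with $\|\zeta\|\le2^{2N}$. It also gives the second case of (b), because $\partial_{z_1}(\zeta-\zeta')$ is, up to sign, the minor divided by $mm'$. In the first case, the constant combination with coefficients $(y,y')$ equals $ym(\zeta'-\zeta)$, so $|\zeta-\zeta'|\ge2^{-2N}$.

In (c), the three members span volume at least $2^{-N}$. This is clear if their gradients are independent. Otherwise, subtracting a combination of the first two turns the third into a constant of magnitude at least $2^{-N}$. So $t-\zeta$, $t-\zeta'$, $t-\zeta''$ span volume at least $2^{-4N}$. This volume is at most $\|t-\zeta\|\,\|\zeta-\zeta'\|\le2^{4N+2}$ times the distance in question.
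\end{proof}

We assume this event from now on. The root of $c_i$ is the \emph{kink} $\tau_i$, and the root of $\ell_p$ is the \emph{facet} $\zeta_p$. Every zero of $F(\cdot,z)$ equals $\zeta_p(z)$, where $p$ is the pattern at that zero. There are at most $k+1$ zeros.

A \emph{ridge} of neuron $i$ is a pair $\{p,p'\}$ of patterns that differ only in coordinate $i$, with $\nabla\ell_p$ and $w_i$ linearly independent. Let $m,m'$ be the slopes of $\ell_p,\ell_{p'}$ in $t$. From $\ell_{p'}-\ell_p=\pm c_i$ we get $m'-m=\pm\partial_tc_i$ and
\begin{equation}\label{eq:ridge}
m(\zeta_p-\tau_i)=m'(\zeta_{p'}-\tau_i),\qquad m(\zeta_p-\zeta_{p'})=(m'-m)(\zeta_{p'}-\tau_i).
\end{equation}
Thus $\zeta_p,\zeta_{p'},\tau_i$ lie on one line in the space of affine functions. We call it the \emph{pencil} of the ridge.

\subsection{Anti-Concentration}

Let $e_j$ denote the standard basis vectors of $\R^{d-1}$, and let $\Gamma=Q^{-5}\Z\cap[-Q^3,Q^3]$.

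\begin{definition}\label{def:clear}
A point $z$ is \emph{clear} if
\begin{enumerate}
\item[(i)] $\|(1,z)\|\le N$;
\item[(ii)] at every point $z+\alpha e_1$ with $\alpha\in\Gamma$, the values of all roots are pairwise at least $\kappa$ apart;
\item[(iii)] for every ridge $\{p,p'\}$ of a neuron $i$ and every $j\ne i$, we have $|\tau_j(z^*)-\tau_i(z^*)|\ge Q^{-2}$, where $z^*$ is the point of $z+\R e_1$ at which $\zeta_p=\tau_i$.
\end{enumerate}
For a zero $\zeta_p(z)$ of $F(\cdot,z)$, let $\tau_i(z)$ be a nearest kink and let $\Delta=|\zeta_p(z)-\tau_i(z)|$. The \emph{type} of the zero is $(i,\lfloor\log_2\Delta\rfloor)$. A clear $z$ is \emph{regular} if all of its zeros satisfy $\|\zeta_p-\tau_i\|\le L\Delta$.
\end{definition}

For clear $z$, no zero is a kink, so $F(\cdot,z)$ changes sign at every zero. Also $\kappa\le\Delta\le2QN$, so only $O(N^2)$ types occur. Regularity says that a facet which is close to a kink at $z$ is close to it as an affine function.

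\begin{lemma}\label{lem:clear}
A Gaussian $z$ is clear with probability at least $1-2^{-N}$, and regular with probability $1-O(N^5/L)$.
\end{lemma}

\begin{proof}
Every nonzero affine $\phi$ satisfies $\Pr[|\phi(z)|\le\eta\|\phi\|]=O(\eta)$. By Lemma~\ref{lem:sep}(b), condition (ii) therefore fails with probability $O(|\Gamma|4^k\kappa Q)=O(4^k/Q)$. In (iii), $(\tau_j-\tau_i)(z^*)=(\tau_j-\tau_i)(z)-\gamma(\zeta_p-\tau_i)(z)$ for a constant $\gamma$. By Lemma~\ref{lem:sep}(c) this affine function of $z$ has norm at least $1/Q$, so (iii) fails with probability $O(k^22^k/Q)$. Condition (i) fails with probability $2^{-\Omega(N^2)}$.

For regularity, put $\eta=N^2/L$. Fix a neuron $i$, a side of its kink, and a coordinate $j$. Let $p$ be the pattern immediately to that side of $\tau_i(z)$. As $z$ moves parallel to $e_j$, the pattern $p$ takes at most $k$ values, since it changes only when another kink crosses $\tau_i$. For each value with $\ell_p$ nonconstant, the inequality
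\[
|(\zeta_p-\tau_i)(z)|<\eta\,|\partial_j(\zeta_p-\tau_i)|
\]
holds on an interval of length at most $2\eta$. So the probability that it holds for some choice of $i$, side and $j$ is $O(N^3\eta)$.

Suppose $z$ is clear and this does not happen. The pattern of a zero is the pattern next to its nearest kink. Hence $\zeta_p-\tau_i$ has gradient of norm at most $\sqrt d\Delta/\eta$, and constant term at most $\Delta+N\sqrt d\Delta/\eta$. Its norm is at most $N^2\Delta/\eta=L\Delta$.
\end{proof}

\section{The Structure of the Decision Boundary}\label{sec:boundary}

This section sorts the zeros into groups. All procedures below run in time $\poly(N)$ on every $z$. Their guarantees are for clear $z$.

\subsection{Measuring a Facet and a Neighbor}

\begin{lemma}\label{lem:measure}
Let $z$ be clear, and suppose a zero with pattern $p$ is known to within $\kappa/8$. With queries we can compute the sign of $\partial_t\ell_p$ and an affine $\tz$ with $\|\tz-\zeta_p\|\le2^{-P}$. If all $w_i$ are parallel, the procedure reports that there is no neighbor. Otherwise it also computes a \emph{neighbor} $\tz'$ with $\|\tz'-\zeta_{p'}\|\le2^{-P}$ for some ridge $\{p,p'\}$.
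\end{lemma}

\begin{proof}
Moving $z$ by $\frac{\kappa}{8Q}e_j$ moves each root by at most $\kappa/8$ and preserves their order. So $\zeta_p$ is still a zero there, and it is the only root within $\kappa/2$ of the given location. Bisection to accuracy $2^{-2P}$ at $z$ and at these $d-1$ points determines $\tz$. The direction in which the label flips gives the sign. The same works at any $z+\alpha e_1$ with $\alpha\in\Gamma$.

Let $I$ be the set of $\alpha$ for which the pattern at $(\zeta_p(z+\alpha e_1),z+\alpha e_1)$ is $p$. It is an interval containing $0$. By (ii), a point $\alpha\in\Gamma$ lies in $I$ exactly when the labels at $t=\tz(z+\alpha e_1)\pm\kappa/2$ differ, which we can test. If all $w_i$ are parallel, then $I=\R$. Otherwise, by Lemma~\ref{lem:sep}(b), some kink crosses $\zeta_p$ at $|\alpha|\le2NQ^2$, so one of $\pm Q^3$ is outside $I$. Binary search then finds adjacent points $\alpha\in I$ and $\alpha'\notin I$ of $\Gamma$.

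Some kink $\tau_i$ crosses $\zeta_p$ between $\alpha$ and $\alpha'$. Let $\{p,p'\}$ be the corresponding ridge. At both $\alpha$ and $\alpha'$, the roots $\tau_i$ and $\zeta_{p'}$ are within $2Q^{-4}$ of $\zeta_p$. By (iii), every other kink is farther than $2Q^{-3}$ from $\zeta_p$. So only the patterns $p$ and $p'$ occur within that distance. By \eqref{eq:ridge}, $\zeta_{p'}-\tau_i$ changes sign between $\alpha$ and $\alpha'$. Hence $\zeta_{p'}$ is a zero of $F$ at exactly one of the two.

Now take the intervals $[\tz-Q^{-3},\tz-\kappa/2]$ and $[\tz+\kappa/2,\tz+Q^{-3}]$, at both $\alpha$ and $\alpha'$. Exactly one of these four contains a zero, and its only zero is $\zeta_{p'}$. We locate it by bisection and measure its facet as above.
\end{proof}

\subsection{Probes and Exploration}

We cannot find every zero, since two of them may be exponentially close together. Instead we fix a search procedure and learn to predict the zeros that it finds.

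Let $\mathcal R$ be a list of measured facets. Its \emph{probes} are the following affine functions of $z$:
\begin{itemize}
\item the constant $-Q^2$ and the constants in $N^{-2}\Z\cap[-N,N]$;
\item the functions $g+jh$, where $g\in\mathcal R$, $h$ is a power of two in $[\kappa/(32L),Q]$, and $j$ is an integer with $|j|\le33LN$.
\end{itemize}
The procedure \textsc{Scan}$(z)$ evaluates all probes at $z$, sorts the values $t$, and queries $f(t,z)$ at each. Between each two consecutive values with different labels, it locates one zero to accuracy $2^{-P}$ by bisection and applies Lemma~\ref{lem:measure} to it. We call these the \emph{found zeros}.

For clear $z$, the probe $-Q^2$ lies to the left of all roots. Its label is therefore a bit $f_\infty$ that does not depend on $z$. For every constant probe $t$ that is not a zero,
\begin{equation}\label{eq:parity}
f(t,z)\equiv f_\infty+\#\{\text{found zeros to the left of }t\}\pmod 2.
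\end{equation}

The procedure \textsc{Explore} starts with $\mathcal R$ empty and runs for a uniformly random number of rounds in $\{0,\dots,L-1\}$. In each round it draws a Gaussian $z$ and runs \textsc{Scan}$(z)$. For every found zero it adds $\tz$ to $\mathcal R$. If there is a neighbor, it also adds $\tz'$ and records the pair $(\tz,\tz')$ as a ridge.

\begin{definition}
At a given stage of \textsc{Explore}, a regular $z$ is \emph{covered} if each of its found zeros has the following two properties.
\begin{enumerate}
\item A zero of the same type was found at a regular point in an earlier round.
\item Either its facet has already been measured and added to $\mathcal R$, or its neighbor comes from a neuron for which two distinct ridges have been recorded.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:explore}
With probability at least $0.98$, all points drawn by \textsc{Explore} are clear, and at its end $\Pr[z\text{ is not covered}]=O(N^{-15})$.
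\end{lemma}

\begin{proof}
Consider $L$ rounds of the process in which unclear points are ignored. It agrees with the real process except with probability $L2^{-N}$. A round whose point is regular but not covered does one of three things. It finds a new type, which happens $O(N^2)$ times. Or it records the first or second distinct ridge of a neuron, which happens at most $2k$ times. Or it adds a new facet that has no neighbor. In this last case all $w_i$ are parallel, so it happens at most $k+1$ times.

By Lemma~\ref{lem:clear}, the expected number of rounds whose point is not covered is thus $O(N^5)$. At a uniformly random stage, the expected measure of the uncovered set is $O(N^5/L)$. Markov's inequality finishes the proof.
\end{proof}

We assume this event and fix the final $\mathcal R$. From now on \textsc{Scan} is a deterministic function of $z$.

\subsection{Addresses and Anchors}

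The \emph{address} of a found zero is the triple $(g,h,j)$ defined as follows. Let $g$ be an element of $\mathcal R$ nearest to $\tz$, with a fixed rule for ties. Let $h$ be the least power of two that is at least $\max(\|\tz-g\|,\kappa)/(32L)$. Let $j$ be the integer nearest to $(\tz(z)-g(z))/h$. (If $\mathcal R$ is empty there are no addresses, and covered points have no found zeros.)

The \emph{bracket} of the address at $z$ is the interval with center $g(z)+jh$ and radius $2h$. For clear $z$ we have $|j|\le32LN+1$, so both endpoints are probes. The zero is within $0.6h$ of the center.

\begin{lemma}\label{lem:bracket}
If $z$ is covered, the bracket of each found zero contains no kink.
\end{lemma}

\begin{proof}
Let $\tau_i$ and $\Delta$ be as in Definition~\ref{def:clear}. By regularity, $\|\zeta_p-\tau_i\|\le L\Delta$. The earlier zero of the same type put into $\mathcal R$ a function within $2L\Delta+2^{-P}$ of $\tau_i$. Hence $\|\tz-g\|\le4L\Delta$. Since also $\kappa\le\Delta$, we get $h\le\Delta/4$. Every point of the bracket is within $2.6h<\Delta$ of the zero.
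\end{proof}

A facet determines $\ell_p$ only up to scale. We fix the scale with two kinds of \emph{anchors}. A found zero may \emph{match} an anchor, and it then receives an affine function $v$ of $(t,z)$.
\begin{itemize}
\item Each $\theta\in\mathcal R$ is an anchor. A zero matches it if $\|\tz-\theta\|\le1/(2Q)$. Then $v=t-\tz$.
\item For each two recorded ridges whose measured pencils are not parallel, the point $\theta$ of the first pencil nearest to the second is an anchor. A zero matches it if the line through $\tz$ and $\tz'$ passes within $1/(2Q)$ of $\theta$. Then
\[
v=\operatorname{sign}(\partial_t\ell_p)\,\frac{\|\tz'-\theta\|}{\|\tz-\tz'\|}\,(t-\tz).
\]
\end{itemize}
For the analysis, choose one anchor of the first kind for each pattern represented in $\mathcal R$. For each neuron with two distinct recorded ridges, choose one anchor formed from two such ridges. Call the chosen anchors \emph{canonical}. The algorithm does not need to know which they are.

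\begin{lemma}\label{lem:anchor}
For each canonical anchor there is a number $\lambda$ with $1/Q\le|\lambda|\le Q$ such that every matching zero at a clear point satisfies $\|v-\lambda\ell_p\|\le2^{-P/2}$. A found zero at a clear point matches at most two canonical anchors. At a covered point it matches at least one.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sep}(b), an anchor of the first kind is matched exactly by the zeros with its own pattern $p$. Take $\lambda=1/\partial_t\ell_p$.

Let $\{p,p'\}$ and $\{q,q'\}$ be distinct ridges of neuron $i$. The codes of $\ell_p,c_i,\ell_q$ are independent. By Lemma~\ref{lem:sep}(c), the two pencils meet at $\tau_i$ at an angle of at least $1/(2Q^2)$. Each pencil is measured through two points that are at least $1/Q$ apart and have norm at most $Q$. So the anchor exists, and $\|\theta-\tau_i\|\le Q^{O(1)}2^{-P}$.

The pencil of any ridge of neuron $i$ passes through $\tau_i$. The pencil of a ridge of another neuron stays $1/Q$ away from $\tau_i$, again by Lemma~\ref{lem:sep}(c). Thus a zero matches $\theta$ exactly when its neighbor comes from neuron $i$. In that case \eqref{eq:ridge} shows that $v$ is within $Q^{O(1)}2^{-P}$ of $\ell_p/|\partial_tc_i|$. The last two claims follow from these descriptions of matching.
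\end{proof}

\subsection{Putting Everything Together}

A \emph{group} consists of an anchor and an address whose bracket has probes as its endpoints. Let $J=\poly(N)$ be an upper bound on the number of groups, and put $\beta=1/(NJ)$. The \emph{domain} $\Omega$ of a group is the set of $z$ for which some found zero has that address and matches that anchor. The leftmost such zero is the \emph{group's zero} at $z$. We write $p(z)$ for its pattern and $v(z)$ for its affine function. With queries we can test membership in $\Omega$ and compute $v(z)$.

For a group with address $(g,h,j)$, define the halfspaces
\[
H_0^\pm=1,\qquad H_i^\pm(z)=\one\big[c_i\big(g(z)+(j\pm2)h,\;z\big)>0\big]\quad(1\le i\le k).
\]
They give the patterns at the two ends of the bracket. By Lemma~\ref{lem:bracket},
\begin{equation}\label{eq:half}
p(z)=H^+(z)=H^-(z)\qquad\text{for all covered }z\in\Omega.
\end{equation}
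A group is \emph{good} if its anchor is canonical, $\Pr[\Omega]\ge\beta$, and at most a $\nu$ fraction of $\Omega$ is not covered.

\begin{lemma}\label{lem:groups}
The domains of the good groups have total measure at most $2N$. With probability $1-O(1/N)$ over $z$, the point $z$ is covered and each found zero is the zero of some good group.
\end{lemma}

\begin{proof}
A clear $z$ lies in the domains of at most $2(k+1)\le N$ groups with canonical anchors. So these domains have total measure at most $N+J2^{-N}$. By Lemma~\ref{lem:explore}, their uncovered parts have total measure $O(N^{-14})$. The domains with uncovered fraction above $\nu$ therefore have total measure $O(N^{-2})$. The domains of measure below $\beta$ have total measure at most $1/N$.

Let $z$ be covered and outside these two families of domains. By Lemma~\ref{lem:anchor}, each found zero matches a canonical anchor, so the resulting group is good. By Lemma~\ref{lem:bracket}, no other zero has the same address.
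\end{proof}

\section{Algorithm for Learning from Hard Labels}

Section~\ref{sec:weak} gives a general fitting procedure. Sections~\ref{sec:lattice}--\ref{sec:reject} use it to learn a query-free predictor for the zero of a good group. Section~\ref{sec:final} combines the predictors. Each randomized step in this section fails with probability $2^{-\Omega(N)}$, and we do not repeat this in the statements.

\subsection{Fitting a Function Against All Halfspaces}\label{sec:weak}

\begin{lemma}\label{lem:weak}
Let $0<\eta\le1/2$. Suppose we have query access to $y:\R^{d-1}\to[-1,1]$, and $|\E[yH]|\ge\eta$ for some halfspace $H$. In time $\poly(N,1/\eta)$ we can find an efficiently computable $\psi:\R^{d-1}\to[-1,1]$ with $\E[y\psi]\ge(\eta/d)^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{Reduction to a product function.} The halfspace $H$ is a function of $\ip{w,z}$ for a unit vector $w$. It is within $\eta/2$ in $L_1$ of $T(\ip{w,z})$, for a trapezoid function $T:\R\to[0,1]$ whose slopes and support length are $O(1/\eta)$. The Fourier transform satisfies $|\widehat T(\xi)|=O(\eta^{-1}\min(1,\xi^{-2}))$. Its integral is $O(1/\eta)$, and frequencies beyond $O(\eta^{-2})$ contribute at most $\eta/4$. By Fourier inversion, some $|\xi|=O(\eta^{-2})$ has $|\E[ye^{\mathrm i\xi\ip{w,z}}]|\ge4\gamma$, where $\gamma$ is a fixed constant times $\eta^2$.

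Let $\chi_j$ be the projection of $e^{\mathrm i\xi w_jz_j}$ onto the polynomials in $z_j$ of degree less than $K$. The squared Hermite coefficients of this exponential form a Poisson distribution with mean $\xi^2w_j^2$. So $\chi=\prod_j\chi_j$ is at squared $L_2$ distance at most $\sum_j\xi^2w_j^2/K=\xi^2/K$ from $e^{\mathrm i\xi\ip{w,z}}$. For $K=\poly(1/\eta)$ we get $|\E[y\chi]|\ge3\gamma$, and $\|\chi_j\|_2\le1$ for all $j$.

\emph{The sweep.} For a function $\phi$ of $z_{\le j}$, let $Y_j\phi=\E[\phi y\mid z_{>j}]$. The operator $Y_j$ has Hilbert--Schmidt norm $\|y\|_2\le1$. Moreover
\[
\ip{Y_j\phi,Y_j\phi'}=\E\big[\phi(z_{\le j})\,\phi'(z'_{\le j})\,y(z_{\le j},z_{>j})\,y(z'_{\le j},z_{>j})\big],
\]
where $z'$ is an independent copy of $z$. For real $\phi,\phi'$ of unit norm, the random variable on the right has second moment at most $1$. We can therefore estimate its mean by a median of averages.

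Put $\vartheta=\gamma^2/(2d^2)$. We build real spaces $W_j$ with orthonormal bases, starting from the constants $W_0$. Let $U_j$ be the tensor product of $W_{j-1}$ with the polynomials in $z_j$ of degree less than $K$. Estimate the quadratic form $\|Y_j\phi\|_2^2$ on $U_j$ to within $\vartheta/2$ in operator norm. Let $W_j$ be spanned by the eigenvectors of the estimate with eigenvalue at least $\vartheta$. The true form has trace at most $1$, so $\dim W_j\le2/\vartheta$. On the orthogonal complement of $W_j$ in $U_j$, the operator $Y_j$ has norm at most $\sqrt{2\vartheta}=\gamma/d$. The bases can be evaluated recursively in polynomial time.

Let $\phi_0=1$, and let $\phi_j$ be the projection of $\phi_{j-1}\chi_j$ onto the complex span of $W_j$. Then $\|\phi_j\|_2\le1$. By Cauchy--Schwarz, replacing $\phi_{j-1}\chi_j$ by $\phi_j$ changes $\E[y\phi_{j-1}\chi_j\cdots\chi_{d-1}]$ by at most $\gamma/d$. Hence $|\E[y\phi_{d-1}]|\ge2\gamma$, and some basis function of $W_{d-1}$ has correlation at least $\gamma^2/d$ with $\pm y$. Clipping it at $\pm2d/\gamma^2$ loses at most $\gamma^2/(2d)$, because it has unit norm. We clip and rescale all basis functions, and choose the best one and its sign by sampling.
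\end{proof}

The next lemma is the standard boosting argument of \cite{TTV09,HKRR18}.

\begin{lemma}\label{lem:fit}
Let $I\subseteq[-2,2]$ be a closed interval and $r\le N$. Suppose we have query access to $\omega:\R^{d-1}\to[0,1]$ and $y:\R^{d-1}\to I^r$. Let $\mathcal F$ be a set of at most $N$ efficiently computable functions bounded by $2$. In time $\poly(N,1/\eta)$ we can find an efficiently computable $\hat y:\R^{d-1}\to I^r$ such that
\[
|\E[\omega\,(y_a-\hat y_a)\,\phi H]|\le\eta\qquad\text{and}\qquad|\E[\omega\,(y_a-\hat y_a)\,\hat y_{a'}]|\le\eta
\]
for all $a,a'\le r$, all $\phi\in\mathcal F$ and all halfspaces $H$.
\end{lemma}

\begin{proof}
Start with a constant $\hat y$. In each round, run Lemma~\ref{lem:weak} on every function $\omega(y_a-\hat y_a)\phi/8$, with parameter $\eta/8$, and multiply its output by $\phi$. Add the functions $\pm\hat y_{a'}$ to these candidates. If a required inequality fails, some candidate $\psi$ and index $a$ have $\E[\omega(y_a-\hat y_a)\psi]\ge\gamma$, for a known $\gamma=(\eta/d)^{O(1)}$.

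Estimate all these correlations to within $\gamma/4$, and stop if no estimate reaches $\gamma/2$. Otherwise take a pair $(\psi,a)$ whose estimate does, and replace $\hat y_a$ by $\hat y_a+\gamma\psi/16$, clipped to $I$. Since $|\psi|\le2$, this lowers $\E[\omega\|y-\hat y\|^2]$ by at least $\gamma^2/64$. That quantity starts at no more than $16r$. So there are polynomially many rounds, each of which appends polynomially many gates to the circuit for $\hat y$.
\end{proof}

\subsection{Coordinates for the Patterns}\label{sec:lattice}

Fix a good group with domain $\Omega$. We sample from $\Omega$ by rejection. Since we draw only $\poly(N)$ samples, we may assume that all of them are clear.

\begin{lemma}\label{lem:lattice}
Let $z^1,\dots,z^{r+1}\in\Omega$ be clear, with $p(z^1),\dots,p(z^r)$ linearly independent. In time $\poly(N)$ we can decide whether $p(z^{r+1})$ lies in their span, and if so compute its coefficients exactly.
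\end{lemma}

\begin{proof}
Let $\n_a$ be the code of $\ell_{p(z^a)}$. Codes and patterns differ only by fixed signs, so they satisfy the same linear relations. Put $W=2^{N^3}$. Multiply the constant term of $v(z^a)$ by $W$ and round it to an integer $V_a$. By Lemma~\ref{lem:anchor}, $|V_a-W\lambda\ip{\n_a,b}|\le1$. Apply Fact~\ref{fact:lll} to the lattice
\[
\Big\{\big(y,\textstyle\sum_ay_aV_a\big):y\in\Z^{r+1}\Big\}.
\]

If the codes are dependent, Cramer's rule gives an integer relation $y$ with entries at most $D$. Its lattice vector has length at most $2(k+2)D$. The vector we find then has length at most $2^N$.

Conversely, take any lattice vector of length at most $2^N$, and let $\n=\sum_ay_a\n_a$. Then $|\lambda\ip{\n,b}|\le(k+3)2^N/W$ and $\|\n\|_\infty\le(k+2)2^N$. If $\n\ne0$, Definition~\ref{def:dioph} would give $|\lambda\ip{\n,b}|\ge2^{-N^2}$, a contradiction. So $y$ is a relation among the patterns. If $y\ne0$, then $y_{r+1}\neq0$ by independence, and the coefficients are $-y_a/y_{r+1}$.
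\end{proof}

We choose reference points $z^1,\dots,z^r$ as in the construction of barycentric spanners \cite{AK04}. Start with one sample from $\Omega$, and draw further samples $z$ one at a time. If $p(z)$ is outside the current span, append $z$. If it is in the span and its $a$-th coefficient exceeds $2$ in magnitude, replace $z^a$ by $z$. Stop when $N^5$ consecutive samples cause no change.

A replacement multiplies the Gram determinant of the reference patterns by more than $4$. This determinant is a positive integer of size at most $(k+1)^{k+1}$, and $r\le k+1$. So there are at most $N^2$ changes.

Let $u(z)$ be the coefficient vector returned by Lemma~\ref{lem:lattice} for the final reference points. Let $\Omega'$ be the set of $z\in\Omega$ for which it exists and $\|u(z)\|_\infty\le2$. By the stopping rule, $\Pr[\Omega']\ge(1-N^{-3})\Pr[\Omega]$.

Let $M$ be the unknown $0/1$ matrix with columns $p(z^1),\dots,p(z^r)$, and let $M_i$ denote its rows. Then
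\begin{equation}\label{eq:M}
p(z)=Mu(z)\ \text{ for clear }z\in\Omega',\qquad\qquad\|y\|_\infty\le D\|My\|\ \text{ for all }y\in\R^r.
\end{equation}
The inequality is Cramer's rule for a nonsingular $r\times r$ submatrix. For the same reason, the entries of $u(z)$ are fractions with denominator at most $D$.

\subsection{Rounding in an Unknown Basis}

\begin{lemma}\label{lem:round}
In time $\poly(N)$ we can find a query-free, efficiently computable function $\hat u:\R^{d-1}\to[-2,2]^r\cup\{\bot\}$ with two properties.
\begin{enumerate}
\item $\hat u(z)=u(z)$ on all but an $N^{-3}$ fraction of $\Omega'$.
\item For every $z$ with $\hat u(z)\ne\bot$, the vector $M\hat u(z)$ is a pattern.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A rough estimate.} Apply Lemma~\ref{lem:fit} with $\omega=\one_{\Omega'}$, $y=u$ on $\Omega'$, $I=[-2,2]$, $\mathcal F=\{1\}$ and $\eta=\beta\nu$. Call the result $u^{(0)}$, and let $e=u-u^{(0)}$. Write $\E'$ for expectation conditioned on $\Omega'$. Under $\E'$, the correlations in Lemma~\ref{lem:fit} are at most $2\nu$, and so is the measure of the uncovered points. On covered points $M_iu=H_i^+$, by \eqref{eq:half} and \eqref{eq:M}. Everywhere on $\Omega'$ we have $|M_ie|\le4r$ and $|M_iu-H_i^+|\le3r$. Therefore
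\[
\E'(M_ie)^2=\E'[M_ie\,(M_iu-H_i^+)]+\E'[M_ie\,H_i^+]-\E'[M_ie\,M_iu^{(0)}]\le24r^2\nu+2r\nu+2r^2\nu.
\]
Summing over $i$ gives $\E'\|Me\|^2\le N^{-10}$.

\emph{Iterated regression.} Draw a fresh sample $S$ of $N^8$ points from $\Omega'$, and compute $u$ on it. Let $\Phi(y)$ list the monomials of degree at most $3$ in $y\in\R^r$, and put $\mu=2^{-5N}$. For $l=0,\dots,N-1$, let $A_l$ minimize
\begin{equation}\label{eq:reg}
\sum_{z\in S}\|A\,\Phi(u^{(l)}(z))-u(z)\|^2+\mu^2\|A\|_F^2 .
\end{equation}
Define $u^{(l+1)}=A_l\Phi(u^{(l)})$, where the entries of $A_l$ and of the output are rounded to multiples of $\mu^2$, and the output is clipped to $[-2^N,2^N]^r$. We track the error
\[
E_l^2=\sum_{z\in S}\|Mu^{(l)}(z)-p(z)\|^2 ,
\]
which the algorithm cannot observe. By Markov's inequality, $E_0\le1/100$ with probability at least $1/2$. Assume this.

The minimizer of \eqref{eq:reg} is $UX^\top(XX^\top+\mu^2\mathrm{Id})^{-1}$, where the columns of $X$ and $U$ are the features and the targets. It is linear in $U$. Hence $MA_l$ minimizes the same objective with targets $Mu(z)=p(z)$.

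For that problem we have a good competitor. The polynomial $\pi(y)=3y^2-2y^3$ satisfies $|\pi(y)-c|\le5|y-c|^2$ when $c\in\{0,1\}$ and $|y-c|\le1$. The map $y\mapsto(\pi(M_iy))_i$ equals $A^*\Phi(y)$ for a matrix with $\|A^*\|_F\le5(k+1)r^3\le N^3$. If $E_l\le1/100$, the objective value of $A^*$ is at most $25E_l^4+N^6\mu^2$.

So before rounding, the new error is at most $5E_l^2+N^3\mu$. Rounding adds at most $\poly(N)2^{3N}\mu^2\le\mu$. By \eqref{eq:M}, the resulting values on $S$ are at most $2+D$, so they are not clipped. Thus
\[
E_{l+1}\le E_l/20+2N^3\mu,
\]
and $E_N\le2^{-4N}$. By \eqref{eq:M} again, $\|u^{(N)}(z)-u(z)\|_\infty<1/(2D^2)$ on $S$.

\emph{The predictor.} Using continued fractions, round each coordinate of $u^{(N)}(z)$ to the nearest fraction with denominator at most $D$. Call the result $y$. On $S$ it equals $u(z)$. Output $y$ if $\|y\|_\infty\le2$ and $(1,y,y\otimes y)$ lies in the span of the vectors $(1,u(z),u(z)\otimes u(z))$ for $z\in S$. Otherwise output $\bot$. Every polynomial of degree at most two that vanishes on $u(S)$ vanishes at any output. This applies to $(M_iy)^2-M_iy$ and to $M_0y-1$, which proves the second property.

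We try up to $N$ independent samples $S$, and keep a predictor that is correct on all of its own sample. For the first property we use Occam's razor \cite{BEHW87}. Comparison with $A=0$ gives $\|A_l\|_F\le2\sqrt{r|S|}/\mu$. So each rounded $A_l$ has $O(N^2)$ entries of $O(N)$ bits. The span is specified by $O(r^2)$ of the vectors $u(z)$. Given $u^{(0)}$, which does not depend on $S$, there are therefore only $2^{O(N^4)}$ possible predictors. One with error above $N^{-3}$ is correct on $S$ with probability at most $e^{-N^5}$. A union bound finishes the proof.
\end{proof}

\subsection{Discarding False Zeros}\label{sec:reject}

A \emph{zero predictor} is a query-free, efficiently computable function $Z:\R^{d-1}\to\R\cup\{\bot\}$. It is \emph{wrong} at $z$ if $Z(z)\ne\bot$ and $Z(z)$ is farther than $\kappa/8$ from every location returned by \textsc{Scan}$(z)$. This can be tested with queries.

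\begin{lemma}\label{lem:predict}
For a good group, we can find in time $\poly(N)$ a zero predictor that is wrong with probability at most $\beta$. On all but an $O(N^{-3})$ fraction of $\Omega$, it is within $2^{-P/3}$ of the group's zero.
\end{lemma}

\begin{proof}
\emph{A candidate.} If $\hat u(z)\ne\bot$, let $\hat p=M\hat u(z)$. We cannot compute this pattern, but we can compute $\hat v=\sum_a\hat u_a(z)v(z^a)$. By Lemma~\ref{lem:anchor} and linearity, $\|\hat v-\lambda\ell_{\hat p}\|\le2r2^{-P/2}$. By Lemma~\ref{lem:sep}(a), $|\partial_t\hat v|\ge1/(2Q^2)$ exactly when $\ell_{\hat p}$ is nonconstant. In that case solve $\hat v(t,z)=0$ for $t$. For clear $z$, the solution is within $2^{-P/3}$ of $\zeta_{\hat p}(z)$. Let $Z_0(z)$ be this solution if it is within $h$ of the center of the group's bracket. In all other cases let $Z_0(z)=\bot$.

Let $S^-$ be the set on which $Z_0$ is wrong. Let $S^+$ be the set of $z\in\Omega'\setminus S^-$ with $\hat u(z)=u(z)$. At a clear $z\in\Omega'$ with $\hat u(z)=u(z)$, the value $Z_0(z)$ is defined and within $2^{-P/3}$ of the group's zero. So $S^+$ contains all but an $O(N^{-3})$ fraction of $\Omega$.

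\emph{A margin.} Where $\hat u\ne\bot$, define the integer
\[
G(z)=\sum_{i=1}^k\big(|\hat p_i-H_i^+(z)|+|\hat p_i-H_i^-(z)|\big)\in[0,2k].
\]
By \eqref{eq:half}, $G=0$ on covered points of $S^+$.

We claim that $G\ge1$ on clear points of $S^-$. Suppose that $z$ is clear, $Z_0(z)\ne\bot$ and $G(z)=0$. Both ends of the bracket have pattern $\hat p$, so $F=\ell_{\hat p}$ on the whole bracket. The root $\zeta_{\hat p}(z)$ lies strictly inside. So it is the only zero in the bracket, and the endpoints have different labels. The endpoints are probes, so \textsc{Scan} finds this zero. Hence $z\notin S^-$.

For bits, $|\hat p_i-H|=\hat p_i+H-2\hat p_iH$, and $\hat p_i=M_i\hat u$. Let $\mathcal F=\{1,\hat u_1,\dots,\hat u_r\}$, reading $\bot$ as $0$. Then $\frac12-G$ is a linear combination of functions $\phi H$ with $\phi\in\mathcal F$ and $H$ a halfspace. The magnitudes of its coefficients sum to at most $\frac12+2k(3r+1)\le N$.

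\emph{The filter.} Apply Lemma~\ref{lem:fit} with this $\mathcal F$, $I=[0,1]$, $y=\one_{S^+}$, $\omega=\one_{S^-}+\beta\one_{S^+}$ and $\eta=\beta^2\nu$. Call the result $q$. Then
\begin{align*}
N\eta&\ge\E[\omega\,(y-q)(\tfrac12-G)]\\
&\ge\tfrac12\E[q;\ S^-,\text{ clear}]+\tfrac\beta2\E[1-q;\ S^+,\text{ covered}]-2k\beta\nu\Pr[\Omega]-2k2^{-N}.
\end{align*}
Since $\beta\le\Pr[\Omega]$, it follows that
\[
\E[q;\ S^-]+\beta\,\E[1-q;\ S^+,\text{ covered}]=O(N\beta\nu\Pr[\Omega]).
\]
Let $Z=Z_0$ where $q>1/2$, and $Z=\bot$ elsewhere. Then $Z$ is wrong with probability $O(N\beta\nu)\le\beta$. The points of $S^+$ that are uncovered or filtered out form an $O(N\nu)$ fraction of $\Omega$.
\end{proof}

\subsection{The Final Classifier}\label{sec:final}

\paragraph{Algorithm \textsc{LearnFromLabels}}
\begin{enumerate}
\item Apply a random rotation. Query $f_\infty$ at a Gaussian $z$. Run \textsc{Explore} and list all groups.
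\item For every group, run the procedure of Sections~\ref{sec:lattice}--\ref{sec:reject}. Abandon the group if the procedure fails, or exceeds the bounds on time and circuit size that hold for good groups.
\item Estimate to within $\beta/2$ the probability that each resulting predictor is wrong. Keep those whose estimate is at most $2\beta$.
\item Output the following classifier. On input $(t,z)$, evaluate the kept predictors at $z$, and merge outputs that are within $\kappa/2$ of each other. Return $f_\infty$ plus the number of merged outputs to the left of $t$, modulo $2$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
There are $J=\poly(N)$ groups, so the algorithm and its output both run in time $\poly(N)$. With probability at least $0.9$, the events of Lemmas~\ref{lem:sep} and~\ref{lem:explore} hold, $f_\infty$ is read correctly, Lemma~\ref{lem:predict} succeeds for every good group, and all estimates in Step~3 are accurate. Assume this.

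The predictor of every good group is kept. Every kept predictor is wrong with probability at most $3\beta$. So with probability at least $1-3/N$ over $z$, none of them is wrong. By Lemmas~\ref{lem:groups} and~\ref{lem:predict}, every found zero is predicted, except with probability $O(1/N)+2N\cdot O(N^{-3})$. For clear $z$, distinct zeros are at least $\kappa$ apart. Hence with probability $1-O(1/N)$, the merged outputs are in one-to-one correspondence with the found zeros, and each is within $\kappa/4$ of its zero.

The coordinate $t$ is independent of $z$, and there are at most $k+1$ zeros. So with probability $1-O(1/N)$, we have $|t|\le N$ and no zero lies within $2/N^2$ of $t$. The nearest constant probe then has the same label as $t$, and the same found zeros to its left. By \eqref{eq:parity}, the classifier returns $f(t,z)$. Its error is therefore $O(1/N)$, as required.
\end{proof}

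\end{document}
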